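# Analysis of Horizon-Free Iterates in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass gradient methods for kernel regression reach the statistical rate $t^{-b/(b+s)}$, where $b$ and $s$ are the source and capacity exponents, by reporting a separate average or by tuning a schedule to the horizon. For the iterate itself, with no known horizon, existing analyses give at best the capacity-free exponent $b/(b+1)$. We determine when this gap can be closed by a method with predetermined scalar coefficients: **exactly when $s>1/2$ and $b\le2$**. For $b\le2$, the optimal rate is $t^{-b/(b+s)}$ if $s>1/2$, $(\log^2t/t)^{b/(b+1/2)}$ if $s=1/2$, and $t^{-b/(b+1/2)}$ if $s<1/2$. These follow from matching bounds for an arbitrary effective-dimension profile. The upper bounds extend Brown's Lyapunov potential for Schedule-Free to logarithmically many averages, which share a fixed damping budget. The lower bounds show that every method in the class obeys the same budget.

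## 1 Introduction

A streaming learner holds a model, evaluates it on a fresh example, and updates it using the resulting gradient. The risk of this model, the *iterate*, is what the training curve records. Optimal guarantees for kernel regression usually concern something else. Some apply to an average that is never trained [1, 2]. Others apply to the last iterate of a schedule designed for one stopping time [3].

Ge et al. [4] asked whether the iterate can enjoy the anytime guarantees of the average, and gave a negative answer for plain SGD on strongly convex least squares. In the nonparametric setting, horizon-free analyses of the iterate [5, 6, 7] do not exceed the exponent $b/(b+1)$, however small the capacity. To our knowledge, it has remained open whether momentum or feedback of averages can recover the statistical rate, and what the best rate is otherwise.

We settle this question for methods with predetermined scalar coefficients. Our starting point is Brown's analysis [8] of the Schedule-Free method [9]. It adds to the objective a multiple of the squared gap between the fast and averaged sequences, with the multiple chosen to cancel the cross term. We apply this cancellation to many averages at once. Each average then damps the noise in one band of the spectrum, provided their coefficients have a bounded sum. Our main technical result is that this constraint is necessary for every method in the class. Optimizing under it gives the exact rate.

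## 2 Preliminaries and Notation

We observe i.i.d. pairs $(\phi_t,Y_t)$, with $\phi_t$ in a separable Hilbert space and $Y_t=\langle x^*,\phi_t\rangle+\nu_t$. The operator $H=\mathbb E[\phi\otimes\phi]$ has eigenvalues $\lambda_i\in(0,1]$, and coordinates refer to its eigenbasis. Write $\|v\|_H^2=\sum_i\lambda_iv_i^2$. The target need only satisfy $\|x^*\|_H<\infty$, with $\langle x^*,\phi\rangle$ defined in $L^2$. The objective and excess risk are
$$f(x)=\tfrac12\mathbb E(\langle x,\phi\rangle-Y)^2,\qquad \mathcal E(x)=\|x-x^*\|_H^2 .$$

**Definition 1.** A *linear method* is a deterministic real array $(\Gamma_{tl})_{l<t}$, which generates
$$y_t=-\sum_{l<t}\Gamma_{tl}\,g_l,\qquad g_t=(\langle y_t,\phi_t\rangle-Y_t)\phi_t,\qquad t=1,2,\dots$$
It is *horizon-free* if the array does not depend on the stopping time.

This covers arbitrary schedules of stepsize, weight decay, momentum and batch size, with any number of momentum buffers or averages fed back into the iterate.

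A *capacity profile* is a nonincreasing function $N:(0,1]\to[2,\infty)$ for which $hN(h)$ is nondecreasing. Fix such a profile and constants $b>0$, $B\ge1$. The class $\mathcal P(N,b)$ consists of the problems satisfying the following.

**Assumption 1.**

1. **Capacity:** $\sum_i\lambda_i/(\lambda_i+h)\le N(h)$ for $0<h\le1$.
2. **Source:** $\sum_i\lambda_i^{1-b}(x_i^*)^2\le1$.
3. **Noise:** $\mathbb E[\nu\mid\phi]=0$ and $\mathbb E[\nu^2\mid\phi]\le1$.
4. **Fourth moments:** $\mathbb E[\langle v,\phi\rangle^2\|\Pi\phi\|^2]\le B\|v\|_H^2\operatorname{tr}(\Pi H)$ whenever $\|v\|_H<\infty$ and $\Pi$ is the projection onto an eigenspace of $H$.

The case $b=1$ is the unit ball of the Hilbert space. The last condition holds with $B=3$ for Gaussian features. It holds with $B=1$ for translation-invariant kernels on a torus and dot-product kernels on a sphere under uniform inputs, since $\|\Pi\phi\|$ is then constant.

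Unsubscripted $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_F$ is the Frobenius norm. Proofs are in the appendices.

## 3 Related Work

We begin with the update rule and potential that we build on. We then review averaging and momentum for least squares, and return to the horizon-free iterate to place our results.

### 3.1 Overview of Schedule-Free

Schedule-Free [9] evaluates the gradient $g_k$ at $y_k$ and iterates
$$y_k=(1-\beta)z_k+\beta x_k,\qquad z_{k+1}=z_k-\eta g_k,\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.$$
Feeding an average back into stochastic approximation goes back at least to Kushner and Yang [10]. Brown [8] uses the correspondence with momentum and the potential $f(x_k)-f^*+A_k\|z_k-x_k\|^2$ to study stationarity for nonconvex objectives. He does not consider statistical rates or lower bounds.

### 3.2 Averaging and horizon-dependent schedules

For $N(h)\asymp h^{-s}$, the classical minimax rate is $t^{-b/(b+s)}$ [11, 12]. Averaged SGD attains it over a range of exponents [1], and Meterez et al. [2] develop horizon-free averaging for pretraining. When the horizon is known, Li et al. [3] attain it with the last iterate, without logarithms, in their easy-task regime. None of these results gives this rate at every iterate of a single run.

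### 3.3 Momentum with several buffers

Flammarion and Bach [13] analyze a family of methods joining averaging and acceleration on quadratics, including noise whose covariance is dominated by $H$. Aggregated momentum [14] combines buffers with different decay rates. Yarotsky [15] uses frequency-domain methods and geometrically spaced buffers to accelerate regression without label noise. His acceleration factor is also capped at eigenvalue decay $i^{-2}$. Our update has the architecture of [14, 15]. What is new is the allocation of its coefficients and the proof that this allocation is optimal.

### 3.4 Back to the horizon-free iterate

Ying and Pontil [5] and Tarrès and Yao [6] obtain the exponent $b/(b+1)$, up to logarithms, for different ranges of $b$. We borrow from [6] the idea of tracking the ridge regularization path. Guo and Shi [7] use capacity to widen the range of $b$ for unregularized SGD, with the same exponent. We prove:

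- a characterization, up to constants, of how linear methods can distribute noise across the spectrum (Theorem 1);
- the optimal horizon-free rate for every capacity profile and every $b\le2$ (Theorem 2);
- the exact set of exponents for which the statistical rate is attainable, and a separation from every SGD stepsize sequence (Theorem 3).

Our lower bound uses residual polynomials, as in classical complexity theory [16], together with Carleman's resolvent inequality [17]. It is similar in spirit to Bode's constraints on feedback systems [18], but does not assume time invariance.

## 4 Lyapunov framework

Fix $J\ge1$ and a *budget* $q_1,\dots,q_J>0$ with $\sum_jq_j\le1$. For $0\le j\le J$, let $c_j=2^{-j}$ and $\rho_j=1-c_j$. Set
$$a_0=\tfrac12,\qquad a_j=\frac{q_j+\mathbb 1\{j=J\}}{16}\quad(j\ge1),\qquad \eta=\sum_{j=0}^J\frac{a_j}{c_j},\qquad \beta_j=\frac{a_j}{\eta c_j}.$$
Thus $\sum_j\beta_j=1$, $\sum_{j\ge1}a_j\le1/8$ and $\eta\ge2^J/16$. The *multi-average* method starts all its sequences at one point and iterates
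$$y_k=\sum_{j=0}^J\beta_jx_k^j,\qquad z_{k+1}=z_k-\eta g_k,\qquad x_{k+1}^j=(1-c_j)x_k^j+c_jz_{k+1},\qquad k\ge0. \tag{1}$$

Define $m_0^j=0$, $m_{k+1}^j=\rho_jm_k^j+g_k$ and $\tilde y_k=y_k+\sum_{j\ge1}a_jm_k^j$. For an objective $F$, our potential is
$$V_k=F(\tilde y_k)-\min F+\sum_{j=1}^JA_j\|z_k-x_k^j\|^2,\qquad A_j=\frac{\beta_jc_j}{2\eta(1-c_j)^3}.$$

**Lemma 1.** *If $F$ is convex and $2$-smooth, has a minimizer, and $g_k=\nabla F(y_k)$, then*
$$V_{k+1}\le V_k-\tfrac18\|g_k\|^2-\sum_{j=1}^Ja_jc_j\|m_k^j\|^2 .$$

As in [8], the coefficients $A_j$ remove the inner products. The remaining dissipation is the useful part: its $j$th term controls the response to noise at curvature about $4^{-j}$.

### 4.1 The budget inequality

Regard the first $T$ steps of a linear method as a strictly lower triangular matrix $\Gamma$, and let $\mathbf 1$ be the all-ones vector. Define
$$S_h=(I+h\Gamma)^{-1},\qquad M_h=I-S_h,\qquad P(h)=\tfrac1T\mathbf 1^\top S_h\mathbf 1,\qquad r(h)=\|M_h\|_F^2 .$$
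In a direction of curvature $h$, the polynomial $P(h)$ is the average fraction of the initial error that remains in expectation. The quantity $r(h)$ measures the cumulative risk caused by label noise. Put
$$I_j=[4^{-j},4^{1-j}],\qquad r_j=\max_{h\in I_j}r(h).$$

**Theorem 1.** *Let $J\ge1$.*

*(a) For any $T$, every linear method with $|P|\le1/2$ on $[4^{-J},1]$ satisfies*
$$\sum_{j=1}^J\frac{2^{J-j}}{r_j}\le C. \tag{2}$$

*(b) Conversely, suppose $\bar r_j>0$ and $\sum_j2^{J-j}/\bar r_j\le1$. Then method (1), with $q_j=2^{J-j}/\bar r_j$ and $T=2^{J+7}$, has $|P|\le1/2$ on $[4^{-J},1]$ and $r_j\le C\bar r_j$ for all $j\le J$.*

Inequality (2) plays the role that Kraft's inequality plays in coding. Any one band can have noise of order $2^{J-j}$, but the bands cannot all do so at once. Part (b) shows that arbitrary time variation and unlimited memory improve on (1) by at most a constant factor.

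### 4.2 Arbitrary capacity profiles

Let $N_j=N(4^{-j})$. Minimizing the total noise $\sum_jN_jr_j$ under (2) leads to
$$D_J=\Big(\sum_{j=1}^J\sqrt{2^{J-j}N_j}\Big)^2 .$$
For horizon-free iterates, $D_J$ replaces the effective dimension $N_J$. Define
$$T_J=4^{bJ}D_J,\qquad J(t)=\min\{J\ge1:T_J\ge t\},\qquad \varepsilon(t)=4^{-bJ(t)} .$$

**The algorithm.** Start at $0$ and run epochs $J=1,2,\dots$ In epoch $J$:

1. Take $K_J=2^{J+9}$ steps of (1) with budget $q_j=\sqrt{2^{J-j}N_j/D_J}$.
2. At step $k$, hold $y_k$ fixed for $n_J=\lceil2\cdot10^5B\,2^{-J}T_J\rceil$ samples. Use their mean gradient plus $4^{-J}y_k$ as $g_k$.
3. Start the next epoch at the mean of $y_0,\dots,y_{K_J-1}$.

This is a horizon-free linear method that stores $O(\log t)$ vectors. In the theorems, $t$ counts samples and $y_t$ is the point at which sample $t$ is evaluated.

**Theorem 2.** *Let $N$ be any capacity profile.*

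*(a) If $0<b\le2$, the algorithm satisfies, on all of $\mathcal P(N,b)$ and for every $t\ge1$,*
$$\mathbb E\,\mathcal E(y_t)\le C_B\,\varepsilon(t),$$
*where $C_B$ depends only on $B$. Moreover, $\frac1T\sum_{t\le T}\varepsilon(t)\le33\,\varepsilon(T)$.*

*(b) For every $b>0$, every $T$, and every linear method, even one designed for that $T$,*
$$\bar{\mathcal E}_T:=\sup_{\mathcal P(N,b)}\frac1T\sum_{t\le T}\mathbb E\,\mathcal E(y_t)\ge c\,\varepsilon(T).$$

For $b\le2$, a single run therefore minimizes the worst-case area under the excess training loss, up to constants, at all horizons simultaneously. In particular, no bound of order $o(\varepsilon(t))$ can hold at all iterates.

### 4.3 Polynomial capacity $N(h)=N_0h^{-s}$

**Theorem 3.** *Let $N(h)=N_0h^{-s}$ with $N_0\ge2$ and $0<s\le1$. Implied constants may depend on $N_0,s,b,B$.*

*(a) For $0<b\le2$ and $t\ge2$, the optimal rate in Theorem 2 is*
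$$\varepsilon(t)\asymp\begin{cases}t^{-b/(b+s)},&s>1/2,\\[2pt](\log^2t/t)^{b/(b+1/2)},&s=1/2,\\[2pt]t^{-b/(b+1/2)},&s<1/2.\end{cases}$$

*(b) For every $b>0$, every linear method has $\bar{\mathcal E}_T\ge c\,T^{-2/(2+s)}$.*

*(c) A horizon-free linear method with $\sup_{\mathcal P(N,b)}\mathbb E\,\mathcal E(y_t)=O(t^{-b/(b+s)})$ exists if and only if $s>1/2$ and $b\le2$.*

*(d) If SGD, $y_{t+1}=y_t-\gamma_tg_t$ with any fixed real sequence $(\gamma_t)$, has $\sup_{\mathcal P(N,b)}\mathbb E\,\mathcal E(y_t)=O(t^{-\alpha})$, then $\alpha\le b/(b+1)$.*

For $b\le2$ and $s<1$, our method is thus polynomially faster than every horizon-free SGD schedule. For example, with $b=1$, SGD cannot beat $t^{-1/2}$. Our method attains the statistical rate $t^{-3/5}$ at $s=2/3$, and $t^{-2/3}$ at every $s<1/2$. At $s=1/2$ all bands compete equally for the budget, which produces the squared logarithm.

## 5 Discussion and future work

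The condition that makes the potential decrease, a bounded sum of damping coefficients, describes what any linear method can achieve. It identifies two obstacles to optimal horizon-free iterates: fast spectral decay and source smoothness beyond $b=2$. When neither is present, the iterate attains the statistical rate at all times.

The lower bounds concern deterministic scalar coefficients and the worst case over a capacity class. They do not cover preconditioning, data-dependent coefficients, or tuning to the exact eigenvalues of one kernel. Our algorithm uses $N$, $b$ and $B$, and we have not optimized its constants. For $b>2$ and $s>1/2$, Theorem 3 gives the exact rate $t^{-2/(2+s)}$, because $\mathcal P(N,b)\subseteq\mathcal P(N,2)$. For $b>2$ and $s\le1/2$, we rule out the statistical rate but leave the exact exponent open. It would also be useful to know how many averages are necessary.

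## Appendix A. Averaging and Momentum Equivalence

**Claim 1.** *The iterates (1) satisfy*
$$z_k-x_k^j=-\eta\rho_jm_k^j,\qquad y_{k+1}=y_k-\sum_{j=0}^Ja_jm_{k+1}^j,\qquad \tilde y_{k+1}=y_k-\tfrac12g_k .$$

*Proof.* The first identity holds at $k=0$. If it holds at $k$, then $z_{k+1}-x_k^j=-\eta m_{k+1}^j$. Hence
$$x_{k+1}^j-x_k^j=-\eta c_jm_{k+1}^j,\qquad z_{k+1}-x_{k+1}^j=-\eta\rho_jm_{k+1}^j .$$
This completes the induction. Summing the increments with weights $\beta_j$ gives the second identity. The third follows from $m_{k+1}^0=g_k$. ∎

## Appendix B. Potential Function Descent

### B.1 Lemma 1

*Proof.* By Claim 1, $A_j\|z_k-x_k^j\|^2=\frac{a_j}{2\rho_j}\|m_k^j\|^2$. Smoothness and then convexity give
$$F(\tilde y_{k+1})\le F(y_k)-\tfrac14\|g_k\|^2\le F(\tilde y_k)-\sum_{j\ge1}a_j\langle g_k,m_k^j\rangle-\tfrac14\|g_k\|^2 .$$
For $j\ge1$,
$$\frac{a_j}{2\rho_j}\big(\|m_{k+1}^j\|^2-\|m_k^j\|^2\big)=a_j\langle g_k,m_k^j\rangle+\frac{a_j}{2\rho_j}\|g_k\|^2-\frac{a_j(1-\rho_j^2)}{2\rho_j}\|m_k^j\|^2 .$$
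On adding these relations, the inner products cancel. Since $1/2\le\rho_j\le1$, we have $\sum_{j\ge1}a_j/(2\rho_j)\le1/8$ and $(1-\rho_j^2)/(2\rho_j)\ge c_j$. ∎

### B.2 The scalar response

**Claim 2.** *Let $4^{-J}\le h\le2$, and run (1) on $\mathbb R$ with $g_k=hy_k+\xi_k$. Then*
$$y_k=p_ky_0-\sum_{l<k}G_{k-l}\,\xi_l,$$
*with deterministic coefficients satisfying:*

1. *$|p_k|\le3/2$ for all $k$;*
2. *$\big|\sum_{k<K}p_k\big|\le46\cdot2^J$ for all $K$;*
3. *$h\sum_{k\ge1}G_k^2\le130\cdot2^j/q_j$ for every $1\le j\le J$ with $4^{-j}\le h$.*

*Proof.* The representation follows from linearity and time invariance. Taking $y_0=1$ and $\xi_k\equiv-h$ keeps $y_k\equiv1$. Thus $1=p_k+h\sum_{l=1}^kG_l$, and
$$hG_{k+1}=v_k:=p_k-p_{k+1}.$$

For the rest of the proof take $y_0=1$ and $\xi\equiv0$, so that $y_k=p_k$. Lemma 1 with $F(y)=hy^2/2$ gives
$$V_k\le\frac h2,\qquad \sum_kg_k^2<\infty,\qquad \sum_k(m_k^j)^2\le\frac{8h}{q_jc_j}\quad(j\ge1). \tag{3}$$

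*Part 1.* By (3), $|\tilde y_k|\le1$ and $\sum_{j\ge1}a_j(m_k^j)^2\le h$. Cauchy–Schwarz gives $\sum_{j\ge1}a_j|m_k^j|\le\sqrt{h/8}\le1/2$, so $|p_k|\le3/2$.

*Part 2.* By Claim 1,
$$|z_K-y_K|\le2^J\sum_{j\ge1}a_j|m_K^j|\le2^J\sqrt{h/8}.$$
Also $\eta h\sum_{k<K}p_k=1-z_K$. Using $\eta\ge2^J/16$ and $h\ge4^{-J}$,
$$\Big|\sum_{k<K}p_k\Big|\le\frac{16}{2^Jh}\Big(\frac52+2^J\sqrt{h/8}\Big)\le46\cdot2^J .$$

*Part 3.* All the sequences involved are square summable by (3). Write $\hat v=\sum_kv_k\zeta^k$ on $|\zeta|=1$, and similarly for the others. Set
$$Q=\sum_{i=0}^J\frac{a_i}{1-\rho_i\zeta},\qquad \tau=|1-\zeta| .$$
The recursions give, almost everywhere,
$$\hat v=Q\hat g,\qquad \hat g=h\hat p,\qquad (1-\zeta)\hat p=1-\zeta\hat v,\qquad (1-\rho_j\zeta)\hat m^j=\zeta\hat g .$$
In particular, $\hat v\,(1-\zeta+h\zeta Q)=hQ$. Since $\tau/2\le|1-\rho_i\zeta|\le\tau+c_i$, we also have $|Q|\le2/\tau$. Split the circle into two sets.

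Where $h|Q|\ge2\tau$, we have $|\hat v|\le2$ and $\tau\le\sqrt h$. This set has normalized measure at most $\sqrt h/2$. It contributes at most $2\sqrt h\le2h/c_j$ to $\int|\hat v|^2$.

On the complement, $|Q|^2\le(2\tau/h)(2/\tau)=4/h\le4/c_j^2$. Hence
$$|\hat v|\le|Q|(\tau+c_j)|\hat m^j|\le4|\hat m^j| .$$
By Parseval and (3), this set contributes at most $128h/(q_jc_j)$. Altogether, $h^2\sum_kG_k^2=\sum_kv_k^2\le130h/(q_jc_j)$. ∎

## Appendix C. Tools for the Lower Bounds

### C.1 The risk of a linear method

A *sign problem* has finitely many features $\phi_i=\pm\sqrt{\lambda_i}$ and noise $\nu=\pm1$, with all signs independent and uniform. It satisfies the last two parts of Assumption 1 with $B=1$. In dimension one, it also satisfies the capacity condition for every profile.

**Claim 3.** *On a sign problem, every linear method satisfies*
$$\sum_{t\le T}\mathbb E\,\mathcal E(y_t)\ge\sum_i\Big(\lambda_i(x_i^*)^2\|S_{\lambda_i}\mathbf 1\|^2+r(\lambda_i)\Big).$$
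*Moreover, $\|S_h\mathbf 1\|^2\ge TP(h)^2$.*

*Proof.* Fix a coordinate $i$, and let $h=\lambda_i$ and $e_t=y_{t,i}-x_i^*$. Then $g_{t,i}=he_t+\xi_t$, where $(\xi_t)$ is a martingale difference sequence. The term $-\nu_t\phi_{t,i}$ is orthogonal in $L^2$ to the rest of $\xi_t$, so $\mathbb E\xi_t^2\ge h$.

Definition 1 gives $(I+h\Gamma)e=-x_i^*\mathbf 1-\Gamma\xi$, that is,
$$e=-x_i^*S_h\mathbf 1-h^{-1}M_h\xi .$$
Compute $h\,\mathbb E\|e\|^2$ using the orthogonality of the $\xi_t$, and sum over $i$. The last assertion is Cauchy–Schwarz. ∎

### C.2 Noise limits the growth of $P$

**Claim 4.** *For real $h>0$ and complex $z$,*
$$|P(z)|\le\big(1+\sqrt{r(h)}\big)\exp\Big(\tfrac12+\tfrac12|1-z/h|^2\,r(h)\Big).$$

*Proof.* Let $\omega=1-z/h$ and $X=I-\omega M_h$. Then $I+z\Gamma=(I+h\Gamma)X$, so
$$|P(z)|\le\|S_z\|\le\|X^{-1}\|\big(1+\sqrt{r(h)}\big).$$
It remains to prove the finite-dimensional case of Carleman's inequality. The matrix $M_h$ is strictly lower triangular. The singular values $\sigma_1\ge\dots\ge\sigma_T$ of $X$ therefore have product $1$, and $\sum_i\sigma_i^2=T+|\omega|^2r(h)$. Using $x\le e^{x-1}$,
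$$\|X^{-1}\|^2=\prod_{i<T}\sigma_i^2\le\exp\big(1+|\omega|^2r(h)\big).\qquad∎$$

### C.3 Two estimates on a half-disk

Let $\Omega_R=\{w\in\mathbb C:|w|<R,\ \operatorname{Im}w>0\}$.

**Claim 5.** *There is an absolute constant $c_*>0$ such that the following hold.*

*(a) Let $\varphi$ be subharmonic near $\overline{\Omega_2}$, with $\varphi\le1$ on $\overline{\Omega_2}$ and $\varphi\le0$ on $[-2,2]$. Then $\varphi(w)\le\operatorname{Im}w$ on $\Omega_1$.*

*(b) Let $\varphi\ge0$ be superharmonic on $\Omega_2$, with $\varphi\ge1$ on the segment $[\frac54,\frac74]+\mathrm i\theta$, where $0<\theta\le\frac1{16}$. Then $\varphi(w)\ge c_*\operatorname{Im}w$ on $\Omega_1$.*

*Proof.* (a) The harmonic function
$$\frac2\pi\arg\frac{2+w}{2-w}=\frac2\pi\arctan\frac{4\operatorname{Im}w}{4-|w|^2}$$
has boundary values $1$ on the semicircle and $0$ on the diameter. It dominates $\varphi$ by the maximum principle, and is at most $\operatorname{Im}w$ on $\Omega_1$.

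(b) The closed square with the given segment as its bottom side lies in $\Omega_2$. The minimum principle on this square gives
$$\varphi(w)\ge\sin\big(2\pi(\operatorname{Re}w-\tfrac54)\big)\,\frac{\sinh\big(2\pi(\frac12+\theta-\operatorname{Im}w)\big)}{\sinh\pi}.$$
Hence $\varphi\ge1/20$ on the closed disk $\Delta$ of radius $1/8$ centered at $\frac32+\frac{\mathrm i}4$. This disk does not depend on $\theta$ and is disjoint from $\overline{\Omega_1}$.

Let $\psi$ be harmonic on $\Omega_2\setminus\Delta$, with boundary values $1$ on $\partial\Delta$ and $0$ on $\partial\Omega_2$. Then $\varphi\ge\psi/20$ there. By Schwarz reflection and Hopf's lemma, $\psi(w)/\operatorname{Im}w$ extends to a positive continuous function on $\overline{\Omega_1}$. Take $c_*$ to be its minimum divided by $20$. ∎

## Appendix D. Main Theorems

### D.1 Theorem 1

*Proof of (a).* Let $\lambda=4^{-J}$ and $R_k=r_{J-k}$ for $0\le k<J$. We must bound $\sum_k2^k/R_k$. For $h\in[\lambda,1]$,
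$$\tfrac12\le|1-P(h)|\le\|M_h\|\le\sqrt{r(h)} .$$
Thus $R_k\ge1/4$, and the term $k=0$ is at most $4$.

**Step 1: a subharmonic function.** Put $z(w)=\lambda(1+\frac34w^2)$ and $u(w)=\log\big(2|P(z(w))|\big)$. Since $P$ is a polynomial, $u$ is subharmonic on $\mathbb C$. By hypothesis $u\le0$ on $[-2^J,2^J]$. Since $P(0)=1$, we have $u(2\mathrm i/\sqrt3)=\log2$.

For real $x\in[\frac54 2^k,2^{k+1}]$, the point $z(x)$ lies in $[4^k\lambda,4^{k+1}\lambda]=I_{J-k}$. Apply Claim 4 with $h=z(x)$. Using $\log2+\frac12\le3\sqrt{R_k}$, we obtain
$$u(w)\le4\sqrt{R_k}+\frac{R_k}2\cdot\frac{|x^2-w^2|^2}{x^4}\qquad\text{for all }w\in\mathbb C. \tag{4}$$

**Step 2: its slopes.** For $1\le k\le J$, define
$$\alpha_k=\sup_{w\in\Omega_{2^k}}\frac{u(w)}{\operatorname{Im}w}.$$
These numbers are finite, because $u(w)\le2|P(z(w))|-2|P(z(\operatorname{Re}w))|$ on these sets and $P\circ z$ is locally Lipschitz. They are nondecreasing, and $\alpha_1\ge\frac{\sqrt3}2\log2>\frac12$.

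Fix $1\le k<J$. Taking $x=2^{k+1}$ in (4) gives $u\le4\sqrt{R_k}+2R_k\le10R_k$ for $|w|\le2^{k+1}$. After rescaling, Claim 5(a) yields $\alpha_k\le10R_k/2^k$. Therefore
$$\theta_k:=\frac{2^k\alpha_k}{160R_k}\le\frac1{16}.$$

Call $k$ *good* if $\sqrt{R_k}\le R_k\theta_k^2$. If $k$ is not good, then $R_k^{3/2}\ge c\,4^k$, so $2^k/R_k\le C2^{-k/3}$. These indices have a bounded total contribution.

**Step 3: each good index increases the slope.** Let $k$ be good, and take $w=x+\mathrm i2^k\theta_k$ with $x\in[\frac54 2^k,\frac74 2^k]$. Then $|x^2-w^2|^2/x^4\le4\theta_k^2$, and (4) gives
$$u(w)\le6R_k\theta_k^2\le\tfrac12\alpha_k2^k\theta_k\le\tfrac12\alpha_{k+1}\operatorname{Im}w .$$
By this bound and the definition of $\alpha_{k+1}$, the function
$$\varphi(w)=\frac{\alpha_{k+1}2^k\operatorname{Im}w-u(2^kw)}{\frac12\alpha_{k+1}2^k\theta_k}$$
satisfies the hypotheses of Claim 5(b). The conclusion of that claim gives $\alpha_k\le(1-c_*\theta_k/2)\,\alpha_{k+1}$. Hence
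$$\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\ge\frac{c_*\theta_k}{2\alpha_k}=\frac{c_*}{320}\cdot\frac{2^k}{R_k}.$$
The left side is nonnegative for every $k$, and its sum is at most $1/\alpha_1\le2$. The good indices thus contribute at most $640/c_*$. ∎

*Proof of (b).* Method (1) is translation equivariant. Comparing the representations in Claims 2 and 3 shows that $S_h\mathbf 1=(p_0,\dots,p_{T-1})^\top$ and $(M_h)_{tl}=hG_{t-l}$ for $l<t$. Claim 2 gives $|P(h)|\le46/128$ on $[4^{-J},1]$. For $h\in I_j$, it gives
$$r(h)\le Th\cdot\frac{130\cdot2^j}{q_j}\le C\,\frac{2^{J-j}}{q_j}=C\bar r_j .\qquad∎$$

### D.2 Theorem 2

*Proof of (a).* Write $x_\lambda=H(H+\lambda)^{-1}x^*$ for the minimizer of $f+\frac\lambda2\|\cdot\|^2$, and let $\|v\|_\lambda^2=\langle v,(H+\lambda)v\rangle$. For $b\le2$ we have $h^b\lambda^2\le\lambda^b(h+\lambda)^2$. The source condition therefore gives
$$\mathcal E(x_\lambda)=\sum_i\frac{\lambda^2\lambda_i(x_i^*)^2}{(\lambda_i+\lambda)^2}\le\lambda^b,\qquad \|x_{\lambda/4}-x_\lambda\|_{\lambda/4}^2=\sum_i\frac{(3\lambda/4)^2\lambda_i^2(x_i^*)^2}{(\lambda_i+\lambda)^2(\lambda_i+\lambda/4)}\le\lambda^b. \tag{5}$$

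Consider epoch $J$, with $\lambda=4^{-J}$, and index its steps by $k$. We show by induction on $J$ that its starting point satisfies
$$\mathbb E\|y_0-x_\lambda\|_\lambda^2\le100\lambda^b. \tag{6}$$
For $J=1$ the left side is at most $\|x^*\|_H^2\le1$, so (6) holds.

Assume (6). We show by induction on $k$ that $\mathbb E\,\mathcal E(y_k)\le260\lambda^b$. Write $g_l=(H+\lambda)(y_l-x_\lambda)+\xi_l$, where the $\xi_l$ are martingale differences. For $l<k$, Assumption 1 and the induction hypothesis give, on each eigenspace,
$$\mathbb E\|\Pi\xi_l\|^2\le\frac{\big(1+B\,\mathbb E\,\mathcal E(y_l)\big)\operatorname{tr}(\Pi H)}{n_J}\le\frac{261B\operatorname{tr}(\Pi H)}{n_J}.$$

Apply Claim 2 in each coordinate, at curvature $\lambda_i+\lambda\in[4^{-J},2]$. It writes $y_k-x_\lambda$ as an initial-error term plus a noise term $W_k$. These two terms are orthogonal in $L^2$.

Let $j(i)$ be the smallest $j\in\{1,\dots,J\}$ with $4^{-j}\le\lambda_i$, or $J$ if there is none. Then $4^{-j(i)}\le\lambda_i+\lambda$ and $\lambda_i\le4^{1-j(i)}$. The capacity condition gives $\sum_{i:j(i)=j}\lambda_i\le5\cdot4^{-j}N_j$. By part 3 of Claim 2 and the choices of $q_j$ and $n_J$,
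$$\mathbb E\|W_k\|_\lambda^2\le\frac{261\cdot130\cdot5\,B}{n_J}\sum_{j=1}^J\frac{2^{-j}N_j}{q_j}\le\frac{2\cdot10^5B\,2^{-J}D_J}{n_J}\le\lambda^b. \tag{7}$$
Part 1 of Claim 2 now gives $\mathbb E\|y_k-x_\lambda\|_\lambda^2\le226\lambda^b$. Together with (5), this yields $\mathbb E\,\mathcal E(y_k)\le(\sqrt{226}+1)^2\lambda^b\le260\lambda^b$, completing the inner induction.

Let $\bar y$ be the mean iterate of the epoch. By part 2 of Claim 2, its initial-error coefficients have magnitude at most $46/512<1/10$. By convexity, its noise term obeys the bound (7). Thus $\mathbb E\|\bar y-x_\lambda\|_\lambda^2\le2\lambda^b$, and (5) gives
$$\mathbb E\|\bar y-x_{\lambda/4}\|_{\lambda/4}^2\le(\sqrt2+1)^2\lambda^b\le100(\lambda/4)^b .$$
This is (6) for the next epoch.

It remains to count samples. We have $D_{J+1}\ge2D_J$ and $2^{-J}D_J\ge N_1/2\ge1$. So $T_{J+1}\ge2T_J$, and the first $J$ epochs use at most $CBT_J$ samples. If sample $t$ lies in epoch $J$, then $J(t)\le J+\lceil\log_2(CB)\rceil$. Hence $260\cdot4^{-bJ}\le C_B\,\varepsilon(t)$.

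Finally, let $J=J(T)$. If $J=1$, then $\varepsilon$ is constant up to time $T$. Otherwise $T_{J-1}<T$, so $D_{J-1}\le16\,T\varepsilon(T)$ and
$$\sum_{t\le T}\varepsilon(t)\le T\varepsilon(T)+\sum_{i<J}D_i\le T\varepsilon(T)+2D_{J-1}\le33\,T\varepsilon(T).\qquad∎$$

*Proof of (b).* Let $J=J(T)$. The one-dimensional sign problem with $H=h$ and $(x^*)^2=h^{b-1}$ lies in the class. By Claim 3, $\bar{\mathcal E}_T\ge h^bP(h)^2$. If $|P(h)|>1/2$ for some $h\in[4^{-J},1]$, then $\bar{\mathcal E}_T\ge\varepsilon(T)/4$. We may therefore assume that (2) holds.

**Step 1: select bands.** Let $\mu_j=2^{-j}N_j$ and
$$\mathcal S=\{j\le J:\ \mu_j\ge2^{-|j-k|/2}\mu_k\ \text{ for all }k\le J\}.$$
Given $k$, choose $j$ to maximize $2^{-|j-k|/2}\mu_j$. The triangle inequality shows that $j\in\mathcal S$, and maximality gives $\mu_k\le2^{-|j-k|/2}\mu_j$. Since $\sum_{m\in\mathbb Z}2^{-|m|/4}<12$, it follows that $\sum_k\sqrt{\mu_k}\le12\sum_{j\in\mathcal S}\sqrt{\mu_j}$. By Cauchy–Schwarz and (2),
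$$D_J\le144\Big(\sum_{j\in\mathcal S}\frac{2^{J-j}}{r_j}\Big)\Big(\sum_{j\in\mathcal S}N_jr_j\Big)\le C\sum_{j\in\mathcal S}N_jr_j. \tag{8}$$
For $j<k$, both in $\mathcal S$, the definition also gives
$$N_j\le2^{-(k-j)/2}N_k,\qquad 4^{-k}N_k\le2^{-(k-j)/2}\,4^{-j}N_j. \tag{9}$$

**Step 2: build admissible spectra.** For each $j\in\mathcal S$, choose $h_j\in I_j$ with $r(h_j)=r_j$, and list it $\lceil N_j\rceil$ times. By (9) and the two monotonicity properties of $N$, for $0<h\le1$,
$$\sum_{j\in\mathcal S}\lceil N_j\rceil\frac{h_j}{h_j+h}\le2\sum_{\substack{j\in\mathcal S\\4^{-j}\ge h}}N_j+\frac8h\sum_{\substack{j\in\mathcal S\\4^{-j}<h}}4^{-j}N_j\le40N(h).$$

Sort the list in decreasing order and deal it cyclically into $80$ groups. The first entry of a group contributes at most $1$ to its effective dimension. Each later entry contributes at most the mean contribution of the $80$ entries preceding it in the list. Every group therefore has effective dimension at most $1+N(h)/2\le N(h)$.

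The sign problems with these spectra and $x^*=0$ thus lie in $\mathcal P(N,b)$. Summing Claim 3 over the nonempty groups gives $80\,T\bar{\mathcal E}_T\ge\sum_{j\in\mathcal S}N_jr_j$. By (8) and $T\le T_J$,
$$\bar{\mathcal E}_T\ge cD_J/T_J=c\,\varepsilon(T).\qquad∎$$

### D.3 Theorem 3

*Proof of (a).* Here
$$D_J=N_0\,2^J\Big(\sum_{j=1}^J2^{(s-1/2)j}\Big)^2 .$$
This is of order $4^{sJ}$ for $s>1/2$, $J^22^J$ for $s=1/2$, and $2^J$ for $s<1/2$. In each case $T_{J+1}\asymp T_J$, so $T_{J(t)}\asymp t$. Solving for $4^{-bJ(t)}$ gives the stated rates.

*Proof of (b).* We may assume $\bar{\mathcal E}_T\le1/4$. Let $v=S_1\mathbf 1\ne0$. Claim 3 with $H=1$ and $x^*=1$ gives $\|v\|^2\le T\bar{\mathcal E}_T$. Since $\Gamma v=\mathbf 1-v$ has norm at least $\sqrt T/2$,
$$h\|\Gamma\|\ge1\qquad\text{for }h=2\sqrt{\bar{\mathcal E}_T}\in(0,1].$$
The identity $h\Gamma=M_h(I+h\Gamma)$ then gives $\|M_h\|\ge1/2$, so $r(h)\ge1/4$.

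Take the sign problem with $x^*=0$ and $\lfloor N(h)\rfloor$ eigenvalues equal to $h$. It is admissible, because its effective dimension at $h'$ is at most $N(h)\min(1,h/h')\le N(h')$. Claim 3 yields
$$T\bar{\mathcal E}_T\ge\tfrac14h^{-s}\ge\tfrac18\bar{\mathcal E}_T^{-s/2},$$
which rearranges to the stated bound.

*Proof of (c).* Sufficiency follows from (a) and Theorem 2(a). Conversely, the stated bound implies $\bar{\mathcal E}_T=O(T^{-b/(b+s)})$, since the exponent is less than $1$. For $b>2$ this contradicts (b). For $b\le2$ and $s\le1/2$ it contradicts (a) and Theorem 2(b).

*Proof of (d).* It suffices to treat $0<\alpha<1$. On the sign problem with $H=1$ and $x^*=0$, the risk $v_t=\mathbb Ey_t^2$ satisfies
$$v_{t+1}=(1-\gamma_t)^2v_t+\gamma_t^2\ge v_t-2v_t^2+\tfrac12\gamma_t^2 .$$
Since $v_t=O(t^{-\alpha})$, summation gives $\sum_{T\le t<2T}\gamma_t^2=O(T^{1-2\alpha})$. By Cauchy–Schwarz on dyadic blocks, $\sum_{t<T}|\gamma_t|\le AT^{1-\alpha}$ for some $A\ge1$ and all $T$.

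Now take the one-dimensional sign problem with $H=h=T^{\alpha-1}/(2A)$ and $(x^*)^2=h^{b-1}$. Then $\prod_{t<T}(1-h\gamma_t)\ge1/2$, so Jensen's inequality gives $\mathbb E\,\mathcal E(y_T)\ge h^b/4$. Letting $T\to\infty$ forces $\alpha\le b(1-\alpha)$. ∎
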